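# The Limits of STEM: A Tight Trade-off Between Samples, Communication and Minibatch Size under Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL), $K$ worker nodes train a joint model and perform local updates to save communication. The Stochastic Two-Sided Momentum (STEM) algorithm of Khanduri et al. is stated to reach an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-3/2})$ samples and $\tilde{\mathcal O}(\epsilon^{-1})$ rounds, even with a constant minibatch size $b$. We determine what STEM can achieve when its stepsizes (at most $1/L$), momentum parameters and communication times form arbitrary predetermined sequences. With $S$ samples and $R$ rounds, the best worst-case squared gradient norm is
$$\Theta\big(R^{-1}+S^{-2/3}+(bK\,S\,R^3)^{-1/5}\big).$$
The third term is new, and it forces a choice between samples and communication. For $bK=\mathcal O(1)$, optimal sample complexity costs $\Theta(\epsilon^{-7/6})$ rounds, and optimal communication complexity costs $\Theta(\epsilon^{-2})$ samples. In particular, the published guarantee fails along its whole trade-off curve except at the minibatch endpoint, and no schedule restores it. Adding one large minibatch per round makes both optimal complexities attainable again.

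## 1 Introduction

In FL, $K$ worker nodes (WNs), coordinated by a server node (SN), solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x):=\mathbb E_{\xi\sim\mathcal D^{(k)}}f^{(k)}(x;\xi).\tag{1}$$
The functions are smooth and possibly non-convex. The aim is to find a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ using few samples and few communication rounds.

STEM [1] runs the recursive momentum estimator of [2] at each WN. Every $I$ steps, the SN averages the models and the directions and takes a step of its own. The main theorem of [1] states that local updates and minibatch size are interchangeable: along a curve of pairs $(b,I)$, both complexities are nearly optimal. We ask how far this exchange can go under the best schedule.

**Contributions.**

**1)** We prove that, for every schedule, STEM reaches accuracy $\epsilon$ only if
$$R\gtrsim\epsilon^{-1},\qquad S\gtrsim\epsilon^{-3/2},\qquad bK\cdot S\cdot R^3\gtrsim\epsilon^{-5}.\tag{2}$$
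The bound allows warm-up, decay, restarts, separate server stepsizes, uneven communication and any initial batch. It holds even for the best averaged iterate chosen in hindsight.

**2)** We give a schedule that attains (2) up to constants, without logarithmic factors or a bound on heterogeneity.

**3)** The analysis in [1] can also be read as describing a variant that overwrites the local iterates by their average. With constant parameters, this variant needs $\Omega(\epsilon^{-3/2})$ rounds even with exact gradients. With the published parameters, its worst-case error does not tend to zero.

| Algorithm | Work | Samples | Rounds |
|---|---|---|---|
| Any zero-respecting algorithm | [3], [5] | $\Omega(\epsilon^{-3/2})$ | $\Omega(\epsilon^{-1})$ |
| Fed STEM, as stated | [1] | $\tilde{\mathcal O}(\epsilon^{-3/2})$ | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| STEM, best sample-optimal schedule | this work | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-7/6})$ |
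| STEM, best round-optimal schedule | this work | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-1})$ |
| Overwriting variant, constant parameters, $I\ge2$ | this work | any | $\Omega(\epsilon^{-3/2})$ |

*Table 1: The three middle rows assume $bK=\mathcal O(1)$.*

**Related Works.** The first two conditions in (2) are known. Arjevani et al. [3] proved the sample bound. Zhang et al. [4] proved the round bound without a restriction on heterogeneity, and Patel et al. [5] proved it for zero-respecting algorithms under bounded heterogeneity. BVR-L-SGD [6], CE-LSGD [5] and FedAvg-M-VR [7] attain both bounds. The comparison in [7] lists STEM with the same exponents, and the third condition in (2) separates it from these methods. FAFED [8] uses the communication step of STEM together with an adaptive preconditioner, which our results do not cover.

Lower bounds for particular algorithms are known for SGD [9], Local SGD [10, 11] and constant-stepsize SCAFFOLD [12]. The cause of our bound is different: estimation error accumulates across rounds, and removing it costs samples.

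Our upper bound uses the restart idea of SARAH and SPIDER [13, 14], which was combined with local updates in [15]. Taking one large minibatch per round is an idea of [5, 6]. Our hard instances use the slow escape of gradient descent from a critical point as a timer, a phenomenon studied in [16]. The proofs below are self-contained.

**Notations.** A bar denotes the average over WNs, as in $\bar x_t=\frac1K\sum_kx_t^{(k)}$. The norm $\|\cdot\|$ is Euclidean. The symbols $c,C$ denote positive absolute constants, and $\gtrsim$ hides such a constant.

## 2 Preliminaries

We use the assumptions of [1].

**Assumption 1 (Sample smoothness).** For all $k,x,y$,
$$\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2 (Noise and heterogeneity).** Sample gradients are unbiased, and for all $k,l,x$,
$$\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2,\qquad\|\nabla f^{(k)}(x)-\nabla f^{(l)}(x)\|\le\zeta.$$

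**Definition 2.1 (Problem class).** The class $\mathcal P$ consists of problems (1), in any dimension and with a starting point $x_0$, that satisfy both assumptions with $L=\sigma=\zeta=1$ and have $f(x_0)-\inf f\le1$.

Other fixed positive values of these four parameters change only the constants in our results, as one sees by rescaling $f$.

**Definition 2.2 (Schedule).** A schedule of length $T$ consists of deterministic stepsizes $\eta_0,\dots,\eta_{T-1}\in[0,1]$, momentum parameters $a_1,\dots,a_T\in[0,1]$, and communication times $\mathcal C\subseteq\{0,\dots,T-1\}$ with $0\in\mathcal C$.

**Definition 2.3 (Complexities).** The number of rounds is $R=|\mathcal C|$. The number of samples is $S=KbT$. We do not charge for the initial batch, which only strengthens the lower bound.

## 3 STEM with an arbitrary schedule and its trade-off

Let $g_t^{(k)}(\cdot)$ be the average gradient over a fresh minibatch drawn by WN $k$ at time $t$. The minibatch has size $B$ for $t=0$ and size $b$ afterwards.

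> **Algorithm 1: STEM with a general schedule**
>
> Set $x_0^{(k)}=x_0$ and $d_0^{(k)}=g_0^{(k)}(x_0)$. For $t=0,\dots,T-1$ and all $k$:
>
> 1. If $t\in\mathcal C$, set $d_t^{(k)}\leftarrow\bar d_t$ and $x_{t+1}^{(k)}=\bar x_t-\eta_t\bar d_t$.
> 2. If $t\notin\mathcal C$, set $x_{t+1}^{(k)}=x_t^{(k)}-\eta_td_t^{(k)}$.
> 3. Set $d_{t+1}^{(k)}=g_{t+1}^{(k)}(x_{t+1}^{(k)})+(1-a_{t+1})\big(d_t^{(k)}-g_{t+1}^{(k)}(x_t^{(k)})\big)$.

After shifting time by one, Algorithm 1 of [1] is the case $\mathcal C=\{0,I,2I,\dots\}$ with $a_{t+1}$ proportional to $\eta_t^2$. Its prescribed parameters form a schedule in the sense of Definition 2.2.

### 3.1 Main results: matching bounds for STEM

Define
$$\Phi(m,S,R):=\frac1R+\frac1{S^{2/3}}+\frac1{(mSR^3)^{1/5}}.$$

**Theorem 3.1 (Lower bound).** *For every $K\ge2$, all batch sizes $b,B\ge1$ and every schedule, there is a problem in $\mathcal P$ on which Algorithm 1 satisfies*
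$$\mathbb E\min_{0\le t\le T}\|\nabla f(\bar x_t)\|^2\ge c\,\Phi(bK,S,R).$$
*In this problem every sample function is $1$-smooth, and the gradient noise always has norm at most $1$.*

For the upper bound, we also allow the minibatch that follows a communication to have a different size $b'\in[b,bI]$. Algorithm 1 is the case $b'=b$.

**Theorem 3.2 (Upper bound).** *Let $K,b,I\ge1$, $R\ge2$, $T=RI$, $B=b$ and $\mathcal C=\{0,I,\dots,(R-1)I\}$. There are stepsizes, momentum parameters and a set of times $\mathcal T$ such that, on every problem in $\mathcal P$,*
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\|\nabla f(\bar x_t)\|^2\le C\,\Phi(b'K,S,R),\qquad S=KbT.$$
*At most $2S$ samples are drawn in total. The heterogeneity bound is not used.*

**Corollary 1 (Sample and communication trade-off).** *Let $K\ge2$ and $bK\le\epsilon^{-1/2}$. Consider schedules for which Algorithm 1 reaches accuracy $\epsilon$ on all of $\mathcal P$.*

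*(i) With $\mathcal O(\epsilon^{-3/2})$ samples, the least number of rounds is $\Theta\big(\epsilon^{-7/6}(bK)^{-1/3}\big)$.*

*(ii) With $\mathcal O(\epsilon^{-1})$ rounds, the least number of samples is $\Theta\big(\epsilon^{-2}(bK)^{-1}\big)$.*

The lower bounds follow from Theorem 3.1. For the upper bounds, apply Theorem 3.2 with $I=\lceil(bK\sqrt\epsilon)^{-2/3}\rceil$ and $I=\lceil(bK\sqrt\epsilon)^{-2}\rceil$, respectively.

*Remark 1 (The published trade-off curve).* Both complexities can be optimal only if $bK\gtrsim\epsilon^{-1/2}$. At that batch size they are already optimal without local updates.

More explicitly, fix $K\ge2$. Theorem 3.1 of [1] takes $I\asymp T^{\nu/3}$ and $b\asymp T^{(1-\nu)/2}$, and states a dimension-free error bound of $\tilde{\mathcal O}(T^{-1+\nu/3})$. Our lower bound for these parameters is $\Omega(T^{-1+2\nu/5})$. The stated guarantee is therefore false for every $\nu\in(0,1]$. Minibatch STEM, which has $I=1$, is unaffected.

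*Remark 2 (The missing term).* The proof of Lemma A.6 in the arXiv version of [1] replaces $x_{t+1}^{(k)}-x_t^{(k)}$ by $-\eta_td_t^{(k)}$. At a communication time, this displacement also contains $\bar x_t-x_t^{(k)}$. Step 3 then covers the drift of a whole round with a single minibatch.

*Remark 3 (Intuition for the exponents).* The stepsizes in a typical round must sum to about $\theta=1/(R\epsilon)$. WNs with different Hessians then separate by about $\theta^2\sqrt\epsilon$. Reuniting them adds variance $\theta^4\epsilon/(bK)$ to the estimator, so the estimator must be rebuilt every $bK/\theta^4$ rounds. Each rebuild costs $1/\epsilon$ samples, which suggests $S\gtrsim R\theta^4/(bK\epsilon)$. Appendix A proves this without assuming any regularity of the schedule.

*Remark 4 (Recovering both complexities).* With $b'=bI$, the third term of $\Phi$ equals $(S^{-2/3})^{3/5}(R^{-1})^{2/5}$ and is dominated by the other two. One large minibatch per round thus gives $\mathcal O(\epsilon^{-3/2})$ samples and $\mathcal O(\epsilon^{-1})$ rounds whenever $KbI\asymp\epsilon^{-1/2}$.

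### 3.2 A variant: overwriting the local iterates

The proof of Lemma A.4 in [1] treats the local iterates as equal at communication times. This becomes true if Step 1 also sets $x_t^{(k)}\leftarrow\bar x_t$. We call this the *overwriting variant*. It removes the displacement described in Remark 2, but it biases the estimator.

**Theorem 3.3 (The overwriting variant).** *Let $K$ be even, $I,R\ge2$ and $T=RI$. Run the overwriting variant with period $I$, any batch sizes, and constant parameters $\eta\in(0,1]$ and $a\in[0,1]$. There is a noiseless problem in $\mathcal P$, of dimension at most two, on which*
$$\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|^2\gtrsim\min\Big\{1,\frac1{\eta T}\Big\}+\min\{1,\eta I\}^2\gtrsim R^{-2/3}.$$

On the curve $I^3(bK)^2=T$, the parameters prescribed in [1] are constant, with $\eta=1/(16I)$. The worst-case error of the variant is then bounded below by an absolute constant, however large $T$ is.

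## 4 Conclusion

We determined the best worst-case error of STEM over all predetermined schedules with stepsizes at most $1/L$. With small minibatches and optimal sample complexity, local updates reduce the number of rounds from $\epsilon^{-3/2}$ to $\epsilon^{-7/6}$ and no further. This limit is specific to the update rule, since other FL algorithms avoid it. Whether data-dependent or much longer stepsizes can avoid it remains open.

# Appendix

Appendix A proves the lower bound, Appendix B proves the upper bound, and Appendix C treats the overwriting variant.

## A Proof of the lower bound for STEM

### A.1 Preliminary lemmas

Write $q_t=1-a_t$, $Q_{i,t}=\prod_{l=i+1}^tq_l$ and $\tau_t=\sum_{i<t}\eta_i$. At a communication time, $d_t^{(k)}$ denotes the value after averaging. Define the estimation error and the noise by
$$e_t^{(k)}=d_t^{(k)}-\nabla f^{(k)}(x_t^{(k)}),\qquad n_t^{(k)}=(g_t^{(k)}-\nabla f^{(k)})(x_t^{(k)})-q_t(g_t^{(k)}-\nabla f^{(k)})(x_{t-1}^{(k)}),$$
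where the last term is omitted for $t=0$. Given the past, the $n_t^{(k)}$ are centered and independent across $k$. Noises with different indices $(t,k)$ are therefore uncorrelated.

**Lemma A.1 (Error recursion).** *We have $\bar x_{t+1}=\bar x_t-\eta_t\bar d_t$ and $\bar e_t=\sum_{i\le t}Q_{i,t}\bar n_i$. If $s$ is the last communication time with $s\le t$, then*
$$e_t^{(k)}=Q_{s,t}\big(\bar d_s-\nabla f^{(k)}(x_s^{(k)})\big)+\sum_{i=s+1}^tQ_{i,t}n_i^{(k)}.\tag{3}$$

*Proof.* The first identity follows from Steps 1 and 2. Before averaging, Step 3 reads $e_t^{(k)}=q_te_{t-1}^{(k)}+n_t^{(k)}$. Averaging leaves $\bar e_t$ unchanged. Unrolling the recursion gives the other two identities. ∎

**Normalization.** Fix $h=1/100$. We construct problems whose sample smoothness, noise norm, heterogeneity and initial gap are at most an absolute constant $C_0\ge4/h$. Dividing such a problem by $C_0$ puts it in $\mathcal P$. Stepsizes $\eta_t$ on the divided problem produce the same iterates as stepsizes $\eta_t/C_0$ on the original. In Appendices A and C we may thus allow absolute constants in the problem and assume
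$$\eta_t\le h/4.$$

**Sums of problems.** Giving a problem *weight* $\lambda$ means replacing each sample function $F$ by $\lambda F(\cdot/\sqrt\lambda)$, and $x_0$ by $\sqrt\lambda x_0$. The iterates are multiplied by $\sqrt\lambda$ and the smoothness is unchanged. The gap and the squares of the gradient, noise and heterogeneity are multiplied by $\lambda$.

A *sum* of problems uses disjoint coordinates and independent samples. Algorithm 1 acts on each summand separately. The four quantities just listed add, and the smoothness constant is the largest among the summands.

**Lemma A.2 (Response to noise).** *Suppose a coordinate $w$ starts at $0$ and $\partial_wf^{(k)}=w$ for all $k$. Put*
$$\omega_{l,t}=\eta_l\prod_{j=l+1}^{t-1}(1-\eta_j),\qquad\kappa_{i,t}=\sum_{l=i}^{t-1}\omega_{l,t}Q_{i,l}.$$
*Then*
$$\mathbb E\|\nabla f(\bar x_t)\|^2\ge\sum_{i<t}\kappa_{i,t}^2\,\mathbb E(\bar n_i^w)^2,$$
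*where $\bar n_i^w$ is the $w$-component of $\bar n_i$. If $\tau_t-\tau_i\ge h/2$, then $\sum_{l=i}^{t-1}\omega_{l,t}\ge h/4$, and hence $\kappa_{i,t}\ge hQ_{i,t}/4$.*

*Proof.* By Lemma A.1, $\bar w_{t+1}=(1-\eta_t)\bar w_t-\eta_t\bar e_t^w$. So $\bar w_t=-\sum_{i<t}\kappa_{i,t}\bar n_i^w$, a sum of centered uncorrelated terms. Also,
$$\sum_{l=i}^{t-1}\omega_{l,t}=1-\prod_{l=i}^{t-1}(1-\eta_l)\ge1-e^{-(\tau_t-\tau_i)}.\qquad∎$$

### A.2 Proof of the main result

We sum three kinds of problems. The first makes it costly to discard old information. The second keeps the gradient large during a chosen interval. The third adds error to the estimator during a chosen interval.

Throughout, $\xi$ is a uniform random sign. The WNs are split into groups $\mathcal K_1$ and $\mathcal K_2$ with $|\mathcal K_2|=\lfloor K/2\rfloor$, so that $\rho:=|\mathcal K_2|/K\in[1/3,1/2]$.

#### A.2.1 The cost of forgetting

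**Lemma A.3.** *Let $f^{(k)}(w;\xi)=w^2/2+\xi w$ and $w_0=0$. Suppose $t'<t''<t$, $\sum_{t'<i\le t''}a_i\ge1/2$ and $\tau_t-\tau_{t''}\ge h/2$. Then*
$$\mathbb E|f'(\bar w_t)|^2\gtrsim\frac1{bK(t-t')}.$$

*Proof.* Here $\mathbb E\bar n_i^2=a_i^2/(bK)$ for $i\ge1$. Telescoping gives $\sum_{i=t'+1}^la_iQ_{i,l}=1-Q_{t',l}$, which is at least $1-e^{-1/2}>1/3$ for $l\ge t''$. Therefore
$$\sum_{i=t'+1}^{t-1}a_i\kappa_{i,t}=\sum_{l=t'+1}^{t-1}\omega_{l,t}(1-Q_{t',l})\ge\frac h{12}.$$
Apply Cauchy–Schwarz and Lemma A.2. ∎

#### A.2.2 Keeping the gradient large in one block

Let $s_1=0$. Let $s_{j+1}$ be the first communication time with $\tau_{s_{j+1}}-\tau_{s_j}\ge h$. *Block* $j$ is the set of times $[s_j,s_{j+1})$. If no such time exists, block $j$ is $[s_j,T]$ and is the last block. Every communication time $s$ in block $j$ satisfies $\tau_s-\tau_{s_j}<h$.

Let $\mathbf v$ be the first unit vector and $u$ the first coordinate. Call a problem *timed* for the block starting at $t_0$ if:

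- each $\nabla f^{(k)}$ is $2$-Lipschitz;
- every sample gradient at $u\mathbf v$ equals $-(1+u)\mathbf v$ for $u\in[-1,0]$;
- $x_0=\big(-1+\prod_{i<t_0}(1+\eta_i)^{-1}\big)\mathbf v$.

Up to time $t_0$, all WNs then perform exact gradient descent, with $1+u_{t+1}=(1+\eta_t)(1+u_t)$. Thus $x_{t_0}^{(k)}=0$, and $n_i^{(k)}=0$ for $i\le t_0$.

**Lemma A.4 (Control inside a block).** *For a timed problem, let $t$ lie in the block and suppose $\sum_{i\le t}\|n_i^{(k)}\|\le h$ for all $k$. Then, for all $k$:*

*(a) $\|e_t^{(k)}\|\le0.1$;*

*(b) if $\tau_t-\tau_{t_0}\le2h$, then $\|x_t^{(k)}\|\le2(\tau_t-\tau_{t_0})$.*

*Proof.* Both claims hold at $t_0$, and we use induction on $t$. Under the condition in (b), the claims at time $t-1$ give $\|d_{t-1}^{(k)}\|\le1+8h+0.1\le2$. This proves (b).

For (a), apply (b) at the last communication time $s\le t$. It gives $\|\nabla f^{(k)}(x_s^{(k)})+\mathbf v\|\le4h$ for all $k$. Since $\|\bar e_s\|\le h$, identity (3) yields $\|e_t^{(k)}\|\le8h+h+h=0.1$. ∎

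**Lemma A.5 (Trap).** *For each block there is a noiseless one-dimensional problem with $|f'(\bar x_t)|\ge1/6$ at every time $t$ in the block.*

*Proof.* Let $\Lambda_{[\alpha,\beta]}(u)=\max\{0,1-\operatorname{dist}(u,[\alpha,\beta])\}$. Define
$$(f^{(k)})'=-\Lambda_{[0,6]}+\tfrac54\Lambda_{J_k},\qquad J_k=[1,2]\ \text{ for }k\in\mathcal K_1,\qquad J_k=[4,5]\ \text{ for }k\in\mathcal K_2,$$
and use the timed starting point. The heterogeneity is at most $5/4$ and the gap is at most $7$.

By Lemma A.4, $|d_t^{(k)}|\le1.1$ throughout the block. Moreover, $d_t^{(k)}$ is negative when $x_t^{(k)}\in[0,1/2]$ and positive when $x_t^{(k)}\in J_k$. Local steps have length less than $h$, so they can neither go below $0$ nor cross $J_k$. Communication steps occur only while all iterates lie in $[0,2h]$, and they end in $[0,3h]$.

Hence $\bar x_t\in[0,5]$. On this interval, $f'\le-1+\frac23\cdot\frac54=-\frac16$. ∎

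#### A.2.3 Adding estimation error in one block

**Lemma A.6.** *Let $[t_0,t_1)$ be a block other than the last. Suppose it contains $r$ communication times, has length $\ell=t_1-t_0$, and satisfies $\sum_{t_0<i\le t_1+1}a_i\le1/2$. There is a two-dimensional problem, with a coordinate $w$ as in Lemma A.2, such that*
$$\sum_{i=t_0+1}^{t_1+1}\mathbb E(\bar n_i^w)^2\gtrsim\frac1{bK}\Big(\frac1{r^3}+\frac1\ell\Big).$$

*Proof.* Fix bounded functions $\phi,\chi$ with bounded Lipschitz derivatives, such that $\phi=0$ on $(-\infty,0]$, $\phi(u)=u^2$ on $[0,2]$, and $\chi(w)=w$ on $[-2,2]$. Let $\lambda_k=1$ on $\mathcal K_1$ and $\lambda_k=2$ on $\mathcal K_2$. For a small absolute constant $\delta>0$, set
$$f^{(k)}(u,w;\xi)=p_k(u)+\tfrac12w^2+\delta\xi\phi(u)\chi(w),\qquad p_k'(u)=\begin{cases}-\max\{0,1+u\},&u\le0,\\-1+\lambda_k\min\{u,2\},&u\ge0.\end{cases}$$
Use the timed starting point. The smoothness, noise, heterogeneity and gap are bounded by absolute constants.

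On the box $\mathcal X=[0,2]\times[-1,1]$, we have $\nabla f^{(k)}=(-1+\lambda_ku,\,w)$. For small $\delta$, every minibatch loss on $\mathcal X$ has gradient norm at most $4$ and Hessian eigenvalues in $[1/2,3]$.

*Step 1: the iterates stay in the box.* We show by induction that, on every sample path and for $t_0\le t\le t_1$,
$$x_t^{(k)}\in\mathcal X\quad\text{and}\quad\sum_{i\le t}\|n_i^{(k)}\|\le h\qquad\text{for all }k.$$
Assume this up to some $t<t_1$. Lemma A.4 gives $\|e_i^{(k)}\|\le0.1$, and hence $\|d_i^{(k)}\|\le4$, for $t_0\le i\le t$. A local step has the form
$$u\mapsto(1-\eta_i\lambda_k)u+\eta_i\lambda_ku^*,\qquad w\mapsto(1-\eta_i)w+\eta_iw^*,\tag{4}$$
with $u^*\in[0.45,1.1]$ and $|w^*|\le0.1$. A communication step is an average of such steps. Therefore $x_{t+1}^{(k)}\in\mathcal X$.

Next we bound the length of a WN's path from $t_0$ to $t+1$. Let $s\le t$ be the last communication time. At each communication, the distance from a WN to the average is at most $8$ times the sum of the stepsizes in the preceding round. So the path up to time $s+1$ has length at most $4(h+h/4)+8h<1$.

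For $s<i\le t$, Step 3 of the algorithm gives, before any averaging,
$$d_{i+1}^{(k)}=q_{i+1}(\mathrm{Id}-\eta_iH)d_i^{(k)}+a_{i+1}g_{i+1}^{(k)}(x_{i+1}^{(k)}).$$
Here $H$ is the minibatch Hessian averaged along the step. Hence $\|d_{i+1}^{(k)}\|\le(1-\eta_i/2)\|d_i^{(k)}\|+4a_{i+1}$. Summing gives $\sum_{s<i\le t}\eta_i\|d_i^{(k)}\|\le12$, so the whole path has length at most $13$.

Finally, $\|n_i^{(k)}\|\le C\delta(\|x_i^{(k)}-x_{i-1}^{(k)}\|+a_i)$. The noise norms up to time $t+1$ thus sum to at most $14C\delta$. This is at most $h$ for small $\delta$, which completes the induction.

*Step 2: progress.* Let $s$ be a communication time in the block and $s^+\le t_1$ the next one. By Lemma A.4, $u_s^{(k)}\le2h$. By (4), each step reduces the positive part of $0.45-u$ by at least the factor $1-\eta_i$. Since $0.43(1-e^{-x})\ge\frac14\min\{x,1\}$, we get
$$u_t^{(k)}\ge\bar u_s+\tfrac14\min\{\tau_t-\tau_s,1\}\qquad(s<t\le s^+).\tag{5}$$
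Applying this over successive rounds gives
$$u_t^{(k)}\ge\tfrac14\min\{\tau_t-\tau_{t_0},1\}\qquad(t_0\le t\le t_1).\tag{6}$$

*Step 3: the term $1/\ell$.* Put $y_t^{(k)}=\phi(u_t^{(k)})\chi'(w_t^{(k)})$, which equals $(u_t^{(k)})^2$ for $t_0\le t\le t_1$. Then
$$\mathbb E(\bar n_t^w)^2=\frac{\delta^2}{bK}V_t,\qquad V_t:=\frac1K\sum_k\mathbb E\big(y_t^{(k)}-q_ty_{t-1}^{(k)}\big)^2.$$
By (6), $\sum_{t=t_0+1}^{t_1}(y_t^{(k)}-q_ty_{t-1}^{(k)})\ge y_{t_1}^{(k)}\ge(h/4)^2$. Cauchy–Schwarz gives $\sum_tV_t\gtrsim1/\ell$.

*Step 4: separation of the groups.* Let $\Gamma_t=\mathbb E(u_t^{(k)}-u_t^{(l)})$ for $k\in\mathcal K_1$ and $l\in\mathcal K_2$. By symmetry, it does not depend on the pair. We have $\Gamma_{t_0}=0$, and $\Gamma_{s+1}=0$ for each communication time $s$. Since the gradients are affine on $\mathcal X$,
$$\mathbb E\big[p_l'(u_t^{(l)})-p_k'(u_t^{(k)})\big]=\mathbb E\bar u_t-(2-\rho)\Gamma_t.$$
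Taking expectations in (3) gives, for $s<t<s^+$,
$$\Gamma_{t+1}=\big(1-(2-\rho)\eta_t\big)\Gamma_t+\eta_t\big[\mathbb E\bar u_t-Q_{s,t}\mathbb E\bar u_s+(2-\rho)Q_{s,t}\Gamma_s\big].$$
By (5) and induction, $\Gamma_t\ge0$ on $[t_0,t_1]$, and
$$\Gamma_{t+1}\ge(1-2\eta_t)\Gamma_t+\tfrac14\eta_t\min\{\tau_t-\tau_s,1\}.\tag{7}$$

*Step 5: the term $1/r^3$.* Consider a round $[s,s^+)$ of the block with $\tau_{s^+}-\tau_{t_0}\ge h/2$. Let $\theta=\min\{\tau_{s^+}-\tau_s,h\}$. We claim that
$$\sum_{t=s+1}^{s^++1}V_t\gtrsim\theta^4.\tag{8}$$
We may assume $\theta>0$.

Suppose first that some step of the round has $\eta_t>\theta/4$. Since $\eta_t\le h/4$, we have $\theta<h$, and so $\tau_t-\tau_{t_0}\le2h$. By Lemma A.4, the $u$-component of $\bar d_t$ is at most $-1/2$. Thus $\bar u_{t+1}-\bar u_t\ge\theta/8$. For $u,u'\ge0$ and $q\le1$, we have $|u'^2-qu^2|\ge(u'-u)_+^2$. Jensen's inequality now gives $V_{t+1}\ge(\theta/8)^4$.

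Suppose instead that every step of the round is at most $\theta/4$. The steps of the round with $\tau_t\ge\tau_{s^+}-\theta/2$ have total size between $\theta/4$ and $\theta/2$. Each of them has $\tau_t-\tau_s\ge\theta/2$. So (7) gives
$$\Gamma_{s^+}\ge(1-\theta)\cdot\frac\theta4\cdot\frac\theta8\ge\frac{\theta^2}{64}.$$
At time $s^++1$ all WNs are at the same point, so they share a value $y$. Write $q=q_{s^++1}\ge1/2$. For $k\in\mathcal K_1$ and $l\in\mathcal K_2$, (6) gives
$$(y-qy_{s^+}^{(k)})^2+(y-qy_{s^+}^{(l)})^2\ge\tfrac18\big(y_{s^+}^{(k)}-y_{s^+}^{(l)}\big)^2\ge\frac{h^2}{128}\big(u_{s^+}^{(k)}-u_{s^+}^{(l)}\big)^2.$$
Sum over $\lfloor K/2\rfloor$ disjoint pairs and apply Jensen's inequality. This yields $V_{s^++1}\gtrsim\Gamma_{s^+}^2$ and proves (8).

There are at most $r$ such rounds, and their values of $\theta$ sum to at least $h/2$. Each $V_t$ occurs in at most two of the sums (8). By convexity, $\sum_tV_t\gtrsim(h/2)^4/r^3$. ∎

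#### A.2.4 Proof of Theorem 3.1

Write $m=bK$, and let $\epsilon$ be the largest of the three terms of $\Phi(m,S,R)$. We first construct a problem with
$$\mathbb E\|\nabla f(\bar x_t)\|^2\gtrsim\epsilon\qquad\text{for all }0\le t\le T.\tag{9}$$

There are at most $R$ blocks. If $\epsilon=1/R$, sum the traps of all blocks, each with weight $1/R$. This gives (9).

Otherwise $\epsilon>1/R$, and we put $N=\lceil S\epsilon\rceil$. Since $S\epsilon\ge S^{1/3}\ge1$, we have $N\le2S\epsilon$. Also, $S\epsilon^2$ equals either $S^{-1/3}$ or $1/(m(R\epsilon)^3)$, and both are at most $1$. Hence $N\le2/\epsilon$.

*Choosing blocks.* Partition $\{0,\dots,T\}$ into at most $N$ intervals of diameter at most $T/N$, called *windows*. Call a block *inner* if it lies within one window and is not the last block. At most $N$ blocks are not inner. For an inner block $j$, let $r_j$ be its number of communication times, let $\ell_j$ be its length, and put
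$$\gamma_j=\frac1m\Big(\frac1{r_j^3}+\frac1{\ell_j}\Big)\le1.$$

Fix a window that has inner blocks, and let $t'$ be the start of the first one. Call an inner block $j$ of this window *early* if $\sum_{t'<i\le s_{j+1}+1}a_i\le1/2$, and *late* otherwise. The early blocks precede the late ones. *Select* early blocks in order, until their $\gamma_j$ sum to at least $1$ or none remain.

Do this in every window. Then *mark*:

- every block that is not inner;
- every selected block;
- in each window, the first unselected early block and the first two late blocks, where they exist.

*Counting the marked blocks.* In each window, the selected $\gamma_j$ sum to at most $2$. Let $M_0$ be the total number of selected blocks. With sums taken over these blocks, Hölder's inequality gives
$$M_0^4\le\Big(\sum r_j\Big)^3\sum r_j^{-3}\le2mNR^3\le4mSR^3\epsilon,$$
$$M_0^2\le\sum\ell_j\sum\ell_j^{-1}\le2mNT\le4S^2\epsilon.$$
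Use the first bound if $\epsilon=(mSR^3)^{-1/5}$, and the second if $\epsilon=S^{-2/3}$. In both cases $M_0\le2/\epsilon$. So at most $M_0+4N\le10/\epsilon$ blocks are marked.

*The hard problem.* Take the sum of:

- the problem of Lemma A.3, with weight $1$;
- the trap of each marked block, with weight $\epsilon$;
- the problem of Lemma A.6 for each selected block, with weight $\epsilon$.

Selected blocks are early, so Lemma A.6 applies to them. The total weight is at most $13$, so all parameters of the sum are bounded by absolute constants. We verify (9) in three cases.

1. Suppose $t$ lies in a marked block. Then the trap of that block contributes at least $\epsilon/36$.

2. Suppose $t$ lies in an unmarked early block. Then the selected $\gamma_j$ in its window sum to at least $1$. For each such $j$, the whole of block $j+1$ precedes $t$. So for $s_j<i\le s_{j+1}+1$ we have $\tau_t-\tau_i\ge h-h/4$. Also $Q_{i,t}\ge1/2$, because the block containing $t$ is early. By Lemmas A.2 and A.6, these summands contribute at least $c\,\epsilon\sum_j\gamma_j\ge c\,\epsilon$.

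3. Suppose $t$ lies in an unmarked late block. Let $j$ be the first late block of its window, and let $t''=s_{j+1}+1$. Then $\sum_{t'<i\le t''}a_i>1/2$ and $\tau_t-\tau_{t''}\ge h-h/4$. Since $t-t'\le T/N$, Lemma A.3 gives a contribution of at least $cN/S\ge c\,\epsilon$.

This proves (9).

Finally, sum $J$ independent copies of the resulting problem, each with weight $1/J$. For each $t$, the squared gradient norm is now an average of $J$ independent copies of a variable satisfying (9). There are finitely many times $t$. By the law of large numbers, for large $J$ all these averages exceed half their means with probability at least $1/2$. Hence $\mathbb E\min_t\|\nabla f(\bar x_t)\|^2\gtrsim\epsilon\ge\Phi/3$. ∎

## B Proof of the upper bound for STEM

Put $n=KbI$, $m=Kb'$ and $\Phi=\Phi(m,S,R)$, so that $S=nR$. Choose
$$P=\min\Big\{\Big\lfloor\frac R2\Big\rfloor,\Big\lceil\frac1{n\Phi}\Big\rceil\Big\},\qquad\theta=\frac18\min\Big\{1,\Big(\frac nP\Big)^{1/2},\Big(\frac mP\Big)^{1/4}\Big\}.$$
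Run $E=\lfloor R/(2P)\rfloor$ epochs, and set $\eta_t=0$ afterwards. Each epoch has two phases of $P$ rounds.

- *Refresh phase.* The stepsizes are zero, and the $i$-th update of the estimator uses $a=1/i$.
- *Moving phase.* The stepsizes equal $\eta=\theta/I$, and $a=0$.

Let $\mathcal T$ be the set of times in moving phases.

A refresh phase leaves $\bar x$ fixed and moves all WNs to it. At its end, $\bar d$ is the mean of $KIP$ fresh minibatch gradients at that point. Each moving phase therefore starts with equal iterates and with $\mathbb E\|\bar e\|^2\le1/(nP)$.

Fix a moving phase, with rounds $r=0,\dots,P-1$. For a family of random vectors, write $\|z\|_*^2=\frac1K\sum_k\mathbb E\|z^{(k)}\|^2$. Define
$$G_r^2=\frac1I\sum_{t\text{ in round }r}\mathbb E\|\bar d_t\|^2,\qquad Y_r=\max_{t\text{ in round }r}\|d_t-\bar d_t\|_*,\qquad Y_{-1}=0.$$
Let $G^2=\sum_rG_r^2$ and $Y^2=\sum_rY_r^2$.

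**Lemma B.1 (Error in a moving phase).** *Summing over the times of the phase,*
$$\frac1I\sum_t\mathbb E\|\bar d_t-\nabla f(\bar x_t)\|^2\le\frac2n+\frac{G^2}2.$$

*Proof.* Let round $r$ start at time $s$. For $s<t\le s+I$, the updates give
$$\|x_s-\bar x_s\|_*\le\theta Y_{r-1},\qquad\|x_t-\bar x_t\|_*\le\theta Y_r,\qquad\|\bar x_t-\bar x_s\|_*\le\theta G_r.\tag{10}$$
The communication step satisfies
$$\|x_{s+1}-x_s\|_*^2=\|x_s-\bar x_s\|_*^2+\eta^2\mathbb E\|\bar d_s\|^2.$$
A local step satisfies $\|x_{t+1}-x_t\|_*^2\le\eta^2(Y_r^2+\mathbb E\|\bar d_t\|^2)$. Since $a=0$, Assumption 1 bounds $\|n_{t+1}\|_*^2$ by $\|x_{t+1}-x_t\|_*^2$ divided by the batch size. Thus
$$W_r:=\sum_{t=s+1}^{s+I}\|n_t\|_*^2\le\frac{\theta^2}{bI}(G_r^2+Y_r^2)+\frac{\theta^2}{b'}Y_{r-1}^2.\tag{11}$$

By (3), within the round,
$$d_t^{(k)}-\bar d_s=\nabla f^{(k)}(x_t^{(k)})-\nabla f^{(k)}(x_s^{(k)})+\sum_{i=s+1}^tn_i^{(k)}.$$
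Also $\|d_t-\bar d_t\|_*\le\|d_t-\bar d_s\|_*$. So (10) and (11) give
$$Y_r\le\theta(G_r+Y_r+Y_{r-1})+\sqrt{W_r}\le2\theta(G_r+Y_r+Y_{r-1}).$$
Hence $Y\le2\theta G+4\theta Y$. Since $\theta\le1/8$, we get $Y\le4\theta G$.

Using (11), $b'\le bI$ and Lemma A.1, at every time of the phase,
$$\mathbb E\|\bar e_t\|^2\le\frac1{nP}+\frac1K\sum_rW_r\le\frac1{nP}+\Big(\frac{\theta^2}n+\frac{32\theta^4}m\Big)G^2.$$
Finally, $\mathbb E\|\bar d_t-\nabla f(\bar x_t)\|^2\le2\mathbb E\|\bar e_t\|^2+2\|x_t-\bar x_t\|_*^2$. By (10), the quantity in the lemma is at most
$$\frac2n+\Big(\frac{2P\theta^2}n+\frac{64P\theta^4}m+32\theta^4\Big)G^2.$$
The bracket is at most $\frac1{32}+\frac1{64}+\frac1{128}<\frac12$. ∎

*Proof of Theorem 3.2.* Smoothness and $\bar x_{t+1}=\bar x_t-\eta\bar d_t$ imply
$$\|\nabla f(\bar x_t)\|^2\le\frac2\eta\big(f(\bar x_t)-f(\bar x_{t+1})\big)-(1-\eta)\|\bar d_t\|^2+\|\bar d_t-\nabla f(\bar x_t)\|^2.$$
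Sum over $\mathcal T$ and apply Lemma B.1 in each epoch. The function values telescope, because refresh phases do not move $\bar x$. Since $EP\ge R/4$,
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac8{\theta R}+\frac2{nP}.$$
By the choice of $P$, we have $1/(nP)\le\max\{3/S,\Phi\}\le3\Phi$. Since $P\le1+1/(n\Phi)$,
$$\frac1{\theta R}\le8\Big(\frac1R+\frac1{S\sqrt\Phi}+\frac1{(mSR^3\Phi)^{1/4}}\Big)\le24\Phi.$$
The number of samples drawn is $Kb+KR(b'+(I-1)b)\le2S$. ∎

## C Proof of the lower bound for the overwriting variant

We use the normalization of Appendix A.1.

*The first term.* Let every $f^{(k)}$ equal $\mu x^2/2$, with $\mu=\min\{1,1/(2\eta T)\}$ and $x_0=\mu^{-1/2}$. The algorithm is gradient descent, and $x_t\ge x_0/2$ for $t\le T$. The error is therefore at least $\mu/4$.

*The second term.* Put $\theta=\min\{\eta I,1/6\}$. If $\eta T<128/\theta$, the first term already gives error $\gtrsim\theta^2$. So assume $\eta T\ge128/\theta$.

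Let $\beta=\theta/I$, $q=1-a$, $u=\sqrt{\beta/\eta}\,x_1$ and $w=x_2$. The algorithm acts on $u$ with stepsize $\beta$. With $\chi$ as in Lemma A.6, define
$$f^{(k)}=\tfrac12w^2\mp\chi(u)\chi(1-w),$$
using each sign on half of the WNs. Then $f=w^2/2$. Start at $(u,w)=(0,1)$ and write $z=1-w$.

While $|u|,|z|\le2$, symmetry places the WNs at $(\pm u_t,w_t)$. Let $\tilde u_t$ and $u_t$ be the values before and after overwriting. They agree except at communication times, where $u_t=0$. Write the common $w$-direction as $w_t+\psi_t$, with $\psi_0=0$. If $s$ is the last communication time with $s\le t$, the algorithm reads
$$p_t=z_t-q^{t-s}z_s,\qquad\tilde u_{t+1}=u_t+\beta p_t,$$
$$\psi_{t+1}=q\psi_t+\tilde u_{t+1}-qu_t,\qquad z_{t+1}=(1-\eta)z_t+\eta(1+\psi_t).$$
In particular,
$$\psi_t=u_t+q^{t-s}\psi_s,\qquad\psi_{s+I}=q^I\psi_s+\tilde u_{s+I}.\tag{12}$$

*Positivity.* Let $z_t^0=1-(1-\eta)^t$ and $y=z-z^0$. For a sequence $v$, put $\mathsf Dv_t=v_t-qv_{t-1}$, with $v_{-1}=0$. Then $\mathsf Dz^0\ge0$, and
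$$p_t=\sum_{i=s+1}^tq^{t-i}\mathsf Dz_i,\qquad\mathsf D\psi_{t+1}=au_t+\beta p_t,\qquad\mathsf Dy_{t+1}=(1-\eta)\mathsf Dy_t+\eta\,\mathsf D\psi_t.$$
By induction, $p,u,\mathsf D\psi,\mathsf Dy$ and $\mathsf Dz$ are non-negative. Hence $z,\psi\ge0$, and
$$p_{s+j}\ge z_{s+j}^0-q^jz_s^0\qquad(0\le j<I).\tag{13}$$

*The iterates stay in the linear region.* Suppose $z_i\le2$ for all $i\le t$. Then $p_i\le2$, so $\tilde u_i,u_i\le2\theta$ for $i\le t+1$. We claim that $\psi_s\le4\theta$ at communication times $s\le t$.

If $q^I\le1/2$, this follows from (12). If $q^I>1/2$, then $\mathsf Dz\ge0$ gives $p_i\le2(z_{s+I}-q^Iz_s)$ in each completed round $[s,s+I)$. So (12) telescopes to $\psi_s\le2\theta z_s\le4\theta$.

In both cases $\psi_t\le6\theta\le1$, and thus $z_{t+1}\le2$. The recursions above therefore hold at all times.

*The bias.* The right side of (13) is concave in $j$ and vanishes at $j=0$. It is thus at least $\frac jI(z_{s+I}^0-q^Iz_s^0)$. Summing over $j$ and telescoping (12) gives
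$$\psi_s\ge\beta\,\frac{I-1}2\,z_s^0.$$
Inequality (13) also gives $p_{s+j}\ge(1-q^j)z_s^0$. By (12),
$$\sum_{j=0}^{I-1}\psi_{s+j}\ge\beta z_s^0\sum_{j=0}^{I-1}\Big[(I-1-j)(1-q^j)+\frac{I-1}2q^j\Big]\ge\beta z_s^0\,\frac{I(I-1)}4\ge\frac{\theta I}8z_s^0.$$
At least half of the rounds start at a time $s\ge T/4$, where $z_s^0\ge1/2$. Therefore $\sum_{t<T}\psi_t\ge\theta T/32$.

Summing $w_{t+1}=w_t-\eta(w_t+\psi_t)$ and using $|w_t|\le1$, we obtain
$$\frac1T\sum_{t<T}w_t\le\frac2{\eta T}-\frac\theta{32}\le-\frac\theta{64}.$$
Hence $\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|^2\ge(\theta/64)^2$.

Taking the worse of the two problems proves the first inequality of Theorem 3.3. The second follows by treating the cases $\eta I\le R^{-1/3}$ and $\eta I>R^{-1/3}$ separately. ∎
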